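\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumptions}{Assumptions}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\ve}{{\bm e}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vn}{{\bm n}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\mA}{{\mathbf A}}
\newcommand{\mB}{{\mathbf B}}
\newcommand{\mE}{{\mathbf E}}
\newcommand{\mH}{{\mathbf H}}
\newcommand{\mI}{{\mathbf I}}
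\newcommand{\mT}{{\mathbf T}}
\newcommand{\mW}{{\mathbf W}}

\title{A Short Proof of Lowest-Layer Recovery\\ with High Threshold Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel and Panigrahy showed that the lowest layer of a deep network can be recovered from Gaussian samples in polynomial time, provided that its neurons have high thresholds and the layers above act as a polynomial with linear terms. Their argument rests on the landscape analysis of a non-convex objective. We give a short, self-contained proof. A trace bound shows that products of neurons are negligible, and the weights are then the eigenvectors of a quotient of two moment matrices. For the sign and ReLU activations, one convex program per neuron refines the weights to any precision, with no monotonicity assumption on the upper layers.
\end{abstract}

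\section{Introduction}

The weights of a well-conditioned network with one hidden layer can be read from low-order correlations between its input and its output. This works because the output is a sum of ridge functions, and further layers destroy that structure. \citet{GP19}, henceforth GP, observed that it approximately survives when the lowest neurons rarely fire. They model the upper layers by a polynomial $P$, so that the network computes
\[
f(\vx)=P\big(u(\vw_1^T\vx),\ldots,u(\vw_d^T\vx)\big).
\]
The unit vectors $\vw_i$ are the rows of an unknown $d\times d$ matrix $\mW$ with bounded condition number. The activation $u$ has a threshold $t$. The main examples are the sign activation $\mathbf 1[a>t]$, the ReLU $\max(0,a-t)$ and the sigmoid $1/(1+e^{t-a})$. The learner sees independent pairs $(\vx,f(\vx))$ with $\vx\sim\mathcal N(0,\mI)$ and must find the $\vw_i$, up to their order.

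\subsection{Our Contributions}

We reprove the main theorem of GP and its refinement. Beyond elementary inequalities, the proof of the main theorem uses only Gershgorin's disc theorem.

\paragraph{Recovery from one eigendecomposition.}
The following is Theorem 1 of GP.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]\label{thm:inf1}
Let $u$ be the sign or ReLU with $t=c\sqrt{\log d}$, or the sigmoid with $t\ge c\log d$, where $c$ is any sufficiently large constant. Let $P$ be multilinear, with all coefficients at most $\poly(d)$ and all linear coefficients at least $1/\poly(d)$ in absolute value. Then every $\vw_i$ can be found to within $1/\poly(d)$ in time $\poly(d)$.
\end{theorem}

As in GP, the formal version also covers general activations and higher degrees.

GP compare $f$ with its linear part and then invoke the landscape theorems of \citet{GLM17} for a designed objective. They show that approximate local minima have bounded norm, transfer gradient and Hessian bounds from one objective to another, appeal to an optimizer that finds approximate local minima, and invert the resulting matrix. We keep only the idea of the comparison. We prove it by computing a trace (Lemma~\ref{lem:product}), and everything after it becomes one eigenvector computation (Lemma~\ref{lem:eigen}). The proof includes the sampling error and allows linear coefficients of either sign. It does not need the biased sampling oracle that GP use for the sigmoid.

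What we prove is the recovery guarantee. The objectives through which GP reach it (their Claim 2 and Theorem 12) do not appear here, and we assert nothing about their local minima. We use no lemma of GP. In fact, their Lemma 1 fails as stated for correlated weights (Appendix~\ref{app:example}), and Lemma~\ref{lem:product} repairs that step.

\paragraph{Refinement by a convex program.}
For monotone $P$, Theorem 2 of GP improves the estimates by a random local search, which estimates an angle in every round. We replace the search by one convex program per neuron, and monotonicity is no longer needed.

\begin{theorem}[Informal version of Theorem~\ref{thm:refine}]\label{thm:inf2}
For the sign and ReLU activations, under the conditions of Theorem~\ref{thm:inf1}, every $\vw_i$ can be found to within any $\eps>0$ in time $\poly(d,1/\eps)$.
\end{theorem}

\subsection{Related Work}

We know of no proof of these theorems other than that of GP. The comparison with the linear part, the use of Hermite orders two and four, and the two-step plan all come from their paper, which builds on \citet{GLM17}.

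Diagonalizing a quotient of two moment matrices is Jennrich's method \citep{Har70,LRA93}. The pairing of second and fourth moments goes back to \citet{Car89}, and our version is closest to the estimators of \citet{HK13}. The stability analysis by random eigenvalue gaps and Gershgorin discs is also known \citep{GVX14,BCMV14,Vij20}. We claim no novelty for Lemma~\ref{lem:eigen}, and prove it in full so that no work is hidden.

Tensor methods have been applied to one hidden layer by \citet{JSA15} and \citet{ZSJBD17}, and to ReLUs with biases by \citet{ATV21}. Recent algorithms for positive sums of unbiased ReLUs need no conditioning assumption \citep{DDWZ26,Zhe26}. These results concern sums of neurons, whereas $P$ may contain exponentially many products.

Lemma~\ref{lem:product} is a crude relative of the Gaussian Brascamp--Lieb inequality in the form of \citet[Theorem 1(i)]{CDP15}. We can afford to lose a polynomial factor per neuron, so a pointwise bound on the density suffices. The refinement step follows the classical pattern of fitting a halfspace to the sample and applying a VC bound \citep{BEHW89}.

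\subsection{Notation}

Bold letters are vectors, matrices and tensors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|F\|_p=(\E|F(\vx)|^p)^{1/p}$ for a function $F$. The scalar $g$ is a standard Gaussian, with density $\phi$ and upper tail $\Phi^c$. We also write $\phi(\vx)$ for the density of $\vx$. The Hermite tensor of order $k$ is $\mH_k(\vx)=(-1)^k\nabla^k\phi(\vx)/\phi(\vx)$, and $\He_k$ is its one-dimensional case.

Throughout, $d\ge2$, and $K,\kappa\ge1$ are constants. We write $A\lesssim B$ for $A\le d^{O(1)}B$, where the exponent depends only on $K$ and $\kappa$. In particular, it does not depend on the threshold. Real arithmetic and eigendecomposition are treated as polynomial-time primitives.

\medskip\noindent\textbf{Note:} Appendix~\ref{app:pre} states the standard facts that we use and computes the Hermite coefficients of the three activations.

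\section{Recovery when $P$ has Linear Terms}

Let $c_0=P(0)$, and let $q_i(y)=P(y\ve_i)-c_0$ collect the monomials in the $i$th variable alone. Then
\[
f(\vx)=c_0+\sum_{i=1}^d q_i\big(u(\vw_i^T\vx)\big)+\Delta(\vx),
\]
where $\Delta$ collects the monomials in two or more variables. Let $D$ be the largest degree of $P$ in one variable, and put $U=\max_{1\le r\le D}|u|^r$. The reader may keep the multilinear case in mind, where $q_i(y)=c_iy$ and $U=|u|$.

\begin{assumptions}[Weights and polynomial]\label{ass:poly}
The matrix $\mW$ has unit rows and condition number at most $\kappa$, so its singular values lie in $[1/\kappa,\kappa]$. For each $s\ge1$, the absolute values of the coefficients of the monomials in exactly $s$ variables sum to at most $d^{Ks}$.
\end{assumptions}

\begin{assumptions}[Activation]\label{ass:act}
We have $U(a)\le d^Ke^{K|a|}$ for all $a$. For some $\rho>0$ we have $\E[U(g)]\le d^K\rho$, and the numbers
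\[
\alpha_{k,i}=\rho^{-1}\,\E\big[q_i(u(g))\,\He_k(g)\big]
\]
satisfy $d^{-K}\le|\alpha_{k,i}|\le d^K$ for $k=2,4$ and all $i$.
\end{assumptions}

\begin{assumptions}[High threshold]\label{ass:t}
We have $\rho\le d^{-\eta}$, where $\eta$ is sufficiently large in terms of $K$ and $\kappa$.
\end{assumptions}

These correspond to Assumptions 1--4 of GP, with $\rho$ in the role of their $\rho(t,1)$. Because we estimate expectations from samples, we have added the growth bound on $U$ and the case $s=1$ of the coefficient bound. Both hold in the setting of Theorem~\ref{thm:inf1}. Some such condition is necessary, since a sufficiently tall and narrow spike is never seen in the sample.

An even activation cannot distinguish $\vw_i$ from $-\vw_i$. We call the network \emph{oriented} if the bounds on $|\alpha_{k,i}|$ also hold for $k=1$, and $\alpha_{1,i}\alpha_{2,i}>0$ for all $i$.

\subsection{Step 1: Approximate Recovery using Two Matrices}

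One neuron has mean about $\rho$. The first lemma shows that a product of several is smaller by a power of $\rho$, even when they are correlated. Put $\beta=1/(4\kappa^2)$ and $\gamma=1/(5\kappa^2)$.

\begin{lemma}\label{lem:product}
For $1\le p\le4$ and $S\subseteq[d]$ of size $s\ge2$,
\[
\E\Big[\prod_{j\in S}U(\vw_j^T\vx)^p\Big]\le\rho\,\big(d^{O(1)}\rho^{\beta}\big)^s .
\]
\end{lemma}

\begin{proof}
The covariance matrix of $(\vw_j^T\vx)_{j\in S}$ is a principal submatrix of $\mW\mW^T$ with unit diagonal. So its largest eigenvalue $\sigma^2$ lies in $[1,\kappa^2]$, and the others are at least $\sigma^2/\kappa^2$. Its trace is $s$, which gives
\begin{equation}\label{eq:trace}
\frac{s}{\sigma^2}\ \ge\ 1+\frac{s-1}{\kappa^2}\ \ge\ 1+2\beta s .
\end{equation}
The joint density at $(a_j)_{j\in S}$ is at most $\prod_j\kappa e^{-a_j^2/2\sigma^2}$. Hence the expectation is at most $(\kappa J)^s$, where, with $\theta=\sigma^{-2}-\beta\in(0,1)$,
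\[
J=\int U(a)^pe^{-a^2/2\sigma^2}\,da=\int\big(U(a)e^{-a^2/2}\big)^{\theta}\cdot\big(U(a)^{p-\theta}e^{-\beta a^2/2}\big)\,da .
\]
The second factor is $\lesssim e^{-|a|}$ by the growth bound. H\"older's inequality with exponents $1/\theta$ and $1/(1-\theta)$ therefore gives $J\lesssim\E[U(g)]^\theta\lesssim\rho^\theta$. Finally, $s\theta\ge1+\beta s$ by \eqref{eq:trace}.
\end{proof}

It follows that the Hermite moments of $f$ are nearly those of a network with one hidden layer. Draw $2N$ samples $\vx_\ell,\vx'_\ell$ with $N=\lceil\rho^{-4}\rceil$, and for $k=1,2,4$ put
\begin{equation}\label{eq:tensors}
\widehat\mT_k=\frac1{\rho N}\sum_{\ell=1}^N\big(f(\vx_\ell)-f(\vx'_\ell)\big)\mH_k(\vx_\ell),
\qquad
\mT_k=\sum_{i=1}^d\alpha_{k,i}\,\vw_i^{\otimes k}.
\end{equation}
The subtraction serves only to cancel $c_0$.

\begin{lemma}\label{lem:moments}
With probability at least $1-1/(2d)$, we have $\|\widehat\mT_k-\mT_k\|_F\lesssim\rho^\gamma$ for $k=1,2,4$.
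\end{lemma}

\begin{proof}
A monomial in the variables $S$ is at most $\prod_{j\in S}U(\vw_j^T\vx)$ in absolute value. For $1\le p\le4$, Lemma~\ref{lem:product} and the triangle inequality give
\begin{equation}\label{eq:delta}
\|\Delta\|_p\le\rho^{1/p}\sum_{s\ge2}d^{Ks}\big(d^{O(1)}\rho^{\beta/p}\big)^s\lesssim\rho^{(1+2\beta)/p},
\end{equation}
because the series has ratio at most $1/2$ by Assumptions~\ref{ass:t}.

By Fact~\ref{fact:hermite}, the bias $\E[\widehat\mT_k]-\mT_k$ equals $\rho^{-1}\E[\Delta(\vx)\mH_k(\vx)]$. The entries of $\mH_k$ have bounded moments of each fixed order. So by H\"older's inequality and \eqref{eq:delta}, the norm of the bias is
\[
\lesssim\rho^{-1}\|\Delta\|_{1+\beta}\lesssim\rho^{\beta/(1+\beta)}\le\rho^\gamma .
\]
For the sampling error, independence and Cauchy--Schwarz give
\begin{equation}\label{eq:var}
\E\big\|\widehat\mT_k-\E[\widehat\mT_k]\big\|_F^2\lesssim\frac{\|f-c_0\|_4^2}{\rho^2N}.
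\end{equation}
The growth bound and \eqref{eq:delta} give $\|f-c_0\|_4\lesssim1$, so the right side is $\lesssim\rho^2$. Markov's inequality completes the proof.
\end{proof}

\paragraph{Reading off the weights.}
Contracting $\mT_4$ with two vectors leaves a combination of the matrices $\vw_i\vw_i^T$, and $\mT_2$ is another such combination. Their quotient has the $\vw_i$ as eigenvectors.

\begin{algorithm}[ht]
\caption{RecoverWeights}\label{alg:recover}
\begin{algorithmic}[1]
\STATE Compute $\widehat\mT_1,\widehat\mT_2,\widehat\mT_4$ by \eqref{eq:tensors}, and draw fresh independent $\vg_1,\vg_2\sim\mathcal N(0,\mI)$.
\STATE Set $\widehat\mA=\widehat\mT_2$ and $\widehat\mB=\widehat\mT_4(\vg_1,\vg_2,\cdot,\cdot)$.
\STATE Return the unit eigenvectors $\vz_1,\ldots,\vz_d$ of $\widehat\mB\widehat\mA^{-1}$, signed so that $\vz_i^T\widehat\mA^{-1}\widehat\mT_1\ge0$.
\end{algorithmic}
\end{algorithm}

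\begin{lemma}\label{lem:eigen}
Suppose that $\|\widehat\mT_k-\mT_k\|_F\le\delta\le d^{-C}$ for $k=1,2,4$, where $C$ is sufficiently large in terms of $K$ and $\kappa$. With probability at least $1-1/(2d)$, after reordering, $\min_\pm\|\vz_i\pm\vw_i\|\lesssim\delta$ for all $i$. For an oriented network, $\|\vz_i-\vw_i\|\lesssim\delta$.
\end{lemma}

\begin{proof}
Let $\mA=\mT_2=\mW^T\diag(\alpha_{2,i})\mW$ and $\mB=\mT_4(\vg_1,\vg_2,\cdot,\cdot)$. Then
\[
\mB\mA^{-1}=\mW^T\diag(\lambda_i)\,\mW^{-T},\qquad\text{where }\ \lambda_i=m_i\,\vw_i^T\vg_2,\quad m_i=\frac{\alpha_{4,i}}{\alpha_{2,i}}\,\vw_i^T\vg_1 .
\]
Given $\vg_1$, each difference $\lambda_i-\lambda_j$ with $i\ne j$ is a centered Gaussian with standard deviation $\|m_i\vw_i-m_j\vw_j\|\ge|m_i|/\kappa$. Apply the bound $\Pr[|g|\le d^{-5}]\le d^{-5}$ to each $\vw_i^T\vg_1$ and to each normalized difference, and apply Markov's inequality to $\|\vg_1\|^2+\|\vg_2\|^2$. Except with probability $2d^{-3}\le1/(2d)$, we get
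\[
\tau:=\min_{i\ne j}|\lambda_i-\lambda_j|\ge d^{-2K-10}/\kappa\qquad\text{and}\qquad\|\vg_1\|^2+\|\vg_2\|^2\le d^5 .
\]
Now $\|\mA^{-1}\|,\|\mB\|\lesssim1$ and $\|\widehat\mA-\mA\|,\|\widehat\mB-\mB\|\lesssim\delta$. So $\widehat\mA$ is invertible, $\|\widehat\mA^{-1}-\mA^{-1}\|\lesssim\delta$, and
\[
\mW^{-T}\,\widehat\mB\widehat\mA^{-1}\,\mW^T=\diag(\lambda_i)+\mE,\qquad\xi:=\sum_{j,l}|E_{jl}|\lesssim\delta .
\]
In particular, $\xi<\tau/2$. By Gershgorin's theorem (Fact~\ref{fact:gersh}), this matrix has a simple real eigenvalue $\mu_i$ within $\xi$ of each $\lambda_i$. Let $\vy$ be a real eigenvector for $\mu_i$ with $\max_j|y_j|=1$. For $j\ne i$, the equation $(\mu_i-\lambda_j)y_j=(\mE\vy)_j$ gives $|y_j|\le2\xi/\tau<1$. Hence $|y_i|=1$, and the eigenvector $\mW^T\vy=\sum_jy_j\vw_j$ of $\widehat\mB\widehat\mA^{-1}$ is at distance $\lesssim\delta$ from $y_i\vw_i$. Normalizing it at most doubles this distance.

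For an oriented network, $\vw_i^T\mA^{-1}\mT_1=\alpha_{1,i}/\alpha_{2,i}\ge d^{-2K}$. Replacing the three factors by their estimates changes this number by $\lesssim\delta$, so the algorithm picks the correct sign.
\end{proof}

Lemmas~\ref{lem:moments} and~\ref{lem:eigen} together prove the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:poly}--\ref{ass:t}, Algorithm~\ref{alg:recover} takes $\poly(d,1/\rho)$ samples and time. With probability at least $1-1/d$, after reordering, its output satisfies
\[
\min_\pm\|\vz_i\pm\vw_i\|\le d^{O(1)}\rho^{1/(5\kappa^2)}\qquad\text{for all }i.
\]
For an oriented network, the same bound holds for $\|\vz_i-\vw_i\|$.
\end{theorem}

Appendix~\ref{app:act} checks that the networks of Theorem~\ref{thm:inf1} satisfy the assumptions and are oriented. This gives the following.

\begin{corollary}\label{cor:main}
Fix $\kappa,L\ge1$, and let $c$ be any constant that is sufficiently large in terms of them. Let $\mW$ have unit rows and condition number at most $\kappa$. Let $P$ be multilinear, with coefficients at most $d^L$ in absolute value and $|c_i|\ge d^{-L}$ for $i\in[d]$. Let $u$ be the sign or ReLU with $t=c\sqrt{\log d}$, or the sigmoid with $t\ge c\log d$. Then, for large $d$, all $\vw_i$ can be found to within $d^{-L}$ in time $\poly(d)$, with probability at least $1-1/d$.
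\end{corollary}

\noindent\textbf{Note:} For the sign and ReLU, $t=\Theta(\sqrt{\log d})$ is the regime fixed by Assumption 3 of GP. Beyond it, a cost polynomial in $1/\rho$ is unavoidable, since $f=c_0$ except with probability $d\rho$. Also, the identity $\vw_i^T\mA^{-1}\vw_i=1/\alpha_{2,i}$ yields estimates of the $c_i$. For positive $c_i$ we therefore also obtain $(\diag(\sqrt{c_i})\mW)^{-1}$, which is the form in which Claim 2 of GP returns the weights.

\subsection{Step 2: From Approximate to Arbitrarily Close}

In this step $u$ is the sign or ReLU with known threshold $t$, and we hold estimates with $\|\vz_j-\vw_j\|\le d^{-2}$ for all $j$. These certify that every neuron other than the $i$th is silent on the set
\[
R_i=\big\{\vx:\ \vz_j^T\vx+\|\vx\|/d^2\le t\ \text{ for all }j\ne i\big\}.
\]
On $R_i$ we have $f(\vx)=c_0+c_iu(\vw_i^T\vx)$. So the samples in $R_i$ with label $c_0$ are exactly the samples in
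\[
Q_i=R_i\cap\{\vx:\vw_i^T\vx\le t\}.
\]
We recover $\vw_i$ by pushing a hyperplane against them.

\begin{algorithm}[ht]
\caption{RefineWeights$(\vz_1,\ldots,\vz_d,\eps)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Draw $M$ fresh samples, and take $c_0$ to be their most frequent label.
\STATE For each $i$, return a feasible point $\vv_i$ whose value is within $\eps/d^2$ of the optimum of
\[
\max\ \vz_i^T\vv\quad\text{subject to}\quad\|\vv\|\le1,\quad\vv^T\vx\le t\ \text{ for every sample $\vx\in R_i$ with label $c_0$}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:refine}
Let $\mW$ have unit rows and condition number at most $\kappa$, and let $P$ be multilinear with $c_i\ne0$ for $i\in[d]$. Let $c\sqrt{\log d}\le t\le d$, where $c$ is sufficiently large in terms of $\kappa$, and let $\eps\in(0,1)$. Given estimates with $\|\vz_j-\vw_j\|\le d^{-2}$, Algorithm~\ref{alg:refine} with a suitable $M$ takes $\poly(d,1/\eps,1/\phi(t))$ samples and time. With probability at least $1-1/d$, it returns $\|\vv_i-\vw_i\|\le\eps$ for all $i$.
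\end{theorem}

The range of $t$ forces $d$ to be large. The proof rests on the fact that every competitor to $\vw_i$ cuts off a noticeable part of $Q_i$.

\begin{lemma}\label{lem:cut}
If $\|\vv\|\le1$, $\|\vv-\vw_i\|=\eps$ and $\vz_i^T\vv\ge\vz_i^T\vw_i-\eps/d^2$, then
\[
\Pr\big[\vx\in Q_i\text{ and }\vv^T\vx>t\big]\ge\eps\phi(t)/20 .
\]
\end{lemma}

\begin{proof}
Write $\vv=\vw_i+\eps\vn$ with $\|\vn\|=1$. The hypotheses give $-2/d^2\le\vw_i^T\vn\le0$. The event $\vw_i^T\vx\in[t-\eps,t]$ has probability at least $\eps\phi(t)$. Condition on any value of $\vw_i^T\vx$ in this interval.

Now $\vn^T\vx$ is Gaussian with mean at least $-2/d$ and variance at least $1-4/d^4$. Since $\Phi^c(1)>0.15$, it exceeds $1$ with probability at least $1/10$. In that case $\vv^T\vx>t$.

Next, $\vx\in R_i$ whenever $\|\vx\|\le d^2/2$ and $\vw_j^T\vx\le t-1$ for all $j\ne i$. From $\|\vw_j-\vw_i\|^2\ge2/\kappa^2$ we get $\vw_j^T\vw_i\le1-\kappa^{-2}$. So $\vw_j^T\vx$ is Gaussian with mean at most $t-t/\kappa^2$ and variance at most $1$. Also, $\|\vx\|^2$ has mean at most $t^2+d\le2d^2$. Hence $\vx\notin R_i$ with probability at most $8/d^2+d\,\Phi^c(t/\kappa^2-1)\le1/20$.
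\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
We have $\Pr[f\ne c_0]\le d\,\Phi^c(t)\le1/4$. For each $i$, the sets $\{\vx\in Q_i:\vv^T\vx>t\}$ form a family of VC dimension at most $d+1$. By Chebyshev's inequality and Fact~\ref{fact:net}, $M=\poly(d,1/\eps,1/\phi(t))$ samples ensure two things with probability at least $1-1/d$. First, the most frequent label is $c_0$. Second, for every $i$, no $\vv$ as in Lemma~\ref{lem:cut} is feasible.

The vector $\vw_i$ is feasible, so $\vz_i^T\vv_i\ge\vz_i^T\vw_i-\eps/d^2$. Suppose that $\|\vv_i-\vw_i\|>\eps$. The point at distance $\eps$ from $\vw_i$ on the segment to $\vv_i$ is then feasible and satisfies the hypotheses of Lemma~\ref{lem:cut}, a contradiction.

The feasible set lies in the unit ball and contains the ball of radius $\min(1,t/\max\|\vx\|)$ about the origin, where the maximum is over the sample. So the ellipsoid method solves the program to the required accuracy in polynomial time.
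\end{proof}

Corollary~\ref{cor:main} with $L\ge2$ supplies the estimates $\vz_j$, and Theorem~\ref{thm:inf2} follows.

\subsection{Intersections of Distant Halfspaces}

\begin{corollary}
Let $\mW$ have unit rows and condition number at most $\kappa$, and let $t=c\sqrt{\log d}$ for a sufficiently large constant $c$. From Gaussian samples labeled by membership in $\bigcap_i\{\vx:\vw_i^T\vx\le t\}$, all $\vw_i$ can be found to within $\eps$ in time $\poly(d,1/\eps)$, with probability $1-O(1/d)$.
\end{corollary}

\begin{proof}
As GP observe, the indicator of the complement is the network with sign activations and $P=1-\prod_i(1-X_i)$. Every non-constant coefficient is $\pm1$, so Corollary~\ref{cor:main} and Theorem~\ref{thm:refine} apply.
\end{proof}

GP state this application for normals that are a constant angle apart. Their proof uses the bound on the condition number, and so does ours.

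\section{Conclusion}

High thresholds enter the proof of the main theorem through one inequality, the trace bound \eqref{eq:trace}. It makes every product of neurons smaller than a single neuron by a power of $\rho$, and linear algebra then recovers the weights. That power is of order $1/\kappa^2$. It would be interesting to know how far the condition number can grow while $t=O(\sqrt{\log d})$ still suffices, and whether the sigmoid admits an equally simple refinement step.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2021)]{ATV21}
P.~Awasthi, A.~Tang, and A.~Vijayaraghavan.
Efficient algorithms for learning depth-2 neural networks with general ReLU activations.
In \emph{NeurIPS}, 2021. arXiv:2107.10209.

\bibitem[Bhaskara et~al.(2014)]{BCMV14}
A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan.
Smoothed analysis of tensor decompositions.
In \emph{STOC}, 2014.

\bibitem[Blumer et~al.(1989)]{BEHW89}
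A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{J. ACM}, 36(4):929--965, 1989.

\bibitem[Cardoso(1989)]{Car89}
J.-F. Cardoso.
Source separation using higher order moments.
In \emph{ICASSP}, 1989.

\bibitem[Chen et~al.(2015)]{CDP15}
W.-K. Chen, N.~Dafnis, and G.~Paouris.
Improved H\"older and reverse H\"older inequalities for Gaussian random vectors.
\emph{Adv. Math.}, 280:643--689, 2015. arXiv:1306.2410.

\bibitem[Diakonikolas et~al.(2026)]{DDWZ26}
I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis.
Learning positive linear combinations of ReLUs in fully polynomial time.
arXiv:2610.32940, 2026.

\bibitem[Ge et~al.(2017)]{GLM17}
R.~Ge, J.~D. Lee, and T.~Ma.
Learning one-hidden-layer neural networks with landscape design.
arXiv:1711.00501, 2017.

\bibitem[Goel and Panigrahy(2019)]{GP19}
S.~Goel and R.~Panigrahy.
Recovering the lowest layer of deep networks with high threshold activations.
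arXiv:1903.09231, 2019.

\bibitem[Goyal et~al.(2014)]{GVX14}
N.~Goyal, S.~Vempala, and Y.~Xiao.
Fourier PCA and robust tensor decomposition.
In \emph{STOC}, 2014.

\bibitem[Harshman(1970)]{Har70}
R.~A. Harshman.
Foundations of the PARAFAC procedure.
\emph{UCLA Working Papers in Phonetics}, 16:1--84, 1970.

\bibitem[Haussler and Welzl(1987)]{HW87}
D.~Haussler and E.~Welzl.
$\epsilon$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem[Horn and Johnson(2013)]{HJ13}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem[Hsu and Kakade(2013)]{HK13}
D.~Hsu and S.~M. Kakade.
Learning mixtures of spherical Gaussians: moment methods and spectral decompositions.
In \emph{ITCS}, 2013. arXiv:1206.5766.

\bibitem[Janzamin et~al.(2015)]{JSA15}
M.~Janzamin, H.~Sedghi, and A.~Anandkumar.
Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods.
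arXiv:1506.08473, 2015.

\bibitem[Leurgans et~al.(1993)]{LRA93}
S.~E. Leurgans, R.~T. Ross, and R.~B. Abel.
A decomposition for three-way arrays.
\emph{SIAM J. Matrix Anal. Appl.}, 14(4):1064--1083, 1993.

\bibitem[Vijayaraghavan(2020)]{Vij20}
A.~Vijayaraghavan.
Efficient tensor decomposition.
arXiv:2007.15589, 2020.

\bibitem[Zheng(2026)]{Zhe26}
Z.~Zheng.
Polynomial learning of positive ReLU networks under Gaussian inputs.
arXiv:2610.25116, 2026.

\bibitem[Zhong et~al.(2017)]{ZSJBD17}
K.~Zhong, Z.~Song, P.~Jain, P.~L. Bartlett, and I.~S. Dhillon.
Recovery guarantees for one-hidden-layer neural networks.
arXiv:1706.03175, 2017.

\end{thebibliography}

\appendix

\section{Prerequisites}\label{app:pre}

\subsection{Standard Facts}

\begin{fact}\label{fact:hermite}
If $\|\vw\|=1$ and $\E[\psi(g)^2]<\infty$, then $\E[\psi(\vw^T\vx)\mH_k(\vx)]=\E[\psi(g)\He_k(g)]\,\vw^{\otimes k}$. In particular, $\E[\mH_k(\vx)]=0$ for $k\ge1$.
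\end{fact}

\begin{proof}
Differentiate $\int\psi(\vw^T\vx)\phi(\vx-\vz)\,d\vx=\int\psi(a)\phi(a-\vw^T\vz)\,da$ $k$ times at $\vz=0$.
\end{proof}

\begin{fact}[Gershgorin; {\citealp[Theorem 6.1.1]{HJ13}}]\label{fact:gersh}
Let $\lambda_1,\ldots,\lambda_d$ be real numbers that are pairwise more than $2\xi$ apart, and let $\mE$ be a real matrix with absolute row sums at most $\xi$. Then each disc $|\mu-\lambda_i|\le\xi$ contains exactly one eigenvalue of $\diag(\lambda_i)+\mE$, counted with multiplicity. This eigenvalue is real, because its conjugate is an eigenvalue in the same disc.
\end{fact}

\begin{fact}[\citealp{HW87,BEHW89}]\label{fact:net}
Let $\nu,\zeta\in(0,1/2)$, and consider a family of sets of VC dimension at most $m$, subject to the usual measurability condition. (Halfspaces intersected with a fixed Borel set satisfy it.) With probability at least $1-\zeta$, a set of $O\big(\nu^{-1}(m\log(1/\nu)+\log(1/\zeta))\big)$ independent samples meets every member of the family that has probability at least $\nu$.
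\end{fact}

\subsection{Activation Functions}\label{app:act}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The coefficients of the monomials in $s$ variables have total absolute value at most $\binom ds d^L\le d^{(L+1)s}$. All three activations satisfy $0\le u(a)\le e^{|a|}$. Put $\hat u_k=\E[u(g)\He_k(g)]$, so that $\alpha_{k,i}=c_i\hat u_k/\rho$. The required values are as follows, where $o(1)$ refers to $t\to\infty$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $\rho$ & $\E[u(g)]/\rho$ & $\hat u_1/\rho$ & $\hat u_2/\rho$ & $\hat u_4/\rho$\\
\midrule
sign & $\phi(t)$ & $\le1$ & $1$ & $t$ & $t^3-3t$\\
ReLU & $\phi(t)$ & $\le1$ & $\Phi^c(t)/\phi(t)$ & $1$ & $t^2-1$\\
sigmoid & $e^{-t}$ & $\le\sqrt e$ & $\sqrt e+o(1)$ & $\sqrt e+o(1)$ & $\sqrt e+o(1)$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows follow from $\He_k\phi=-(\He_{k-1}\phi)'$ and integration by parts. Recall also that $1/(2t)\le\Phi^c(t)/\phi(t)\le1/t$ for $t\ge1$. The last row follows by dominated convergence, since $e^tu(a)$ increases to $e^a$ and $\E[e^g\He_k(g)]=\sqrt e$.

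For large $d$ we have $3\le t\le d$ in the first two rows. So in all three cases the network is oriented, and Assumptions~\ref{ass:poly} and~\ref{ass:act} hold with $K=L+3$, which does not depend on $c$. Moreover, $\rho\le d^{-c^2/2}$ in the first two rows and $\rho\le d^{-c}$ in the last. For large $c$, Theorem~\ref{thm:main} therefore gives error at most $d^{-L}$ in time $\poly(d,1/\rho)$. This is $\poly(d)$ for the sign and ReLU.

For the sigmoid, $N=\poly(d)$ suffices however large $t$ is. Indeed, $u(a)\le\rho e^a$ gives
\[
\Big\|\prod_{j\in S}u(\vw_j^T\vx)\Big\|_4\le\rho^{|S|}e^{2\|\sum_{j\in S}\vw_j\|^2}\le\big(e^{2\kappa^2}\rho\big)^{|S|},
\]
so $\|f-c_0\|_4\lesssim\rho$. By \eqref{eq:var}, Lemma~\ref{lem:eigen} then applies with $\delta\lesssim\rho^\gamma+N^{-1/2}$.
\end{proof}

\section{The Product Bound of Goel and Panigrahy}\label{app:example}

Nothing above depends on this appendix. For the sign activation, Lemma 1 of GP asserts that
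\[
\Pr[\vw_1^T\vx>t,\ \vw_2^T\vx>t]\le\kappa\,e^{-t^2/2}\,e^{-t^2/(2\|\mW\|^2)},
\]
where $\kappa$ is the condition number of $\mW$. Take $\vw_1^T\vw_2=1/2$, with all other pairs of rows orthogonal. Then $\|\mW\|^2=3/2$ and $\kappa=\sqrt3$, so the right side is $\sqrt3\,e^{-5t^2/6}$. The pair $(\vw_1^T\vx,\vw_2^T\vx)$ has density proportional to $e^{-\frac23(a^2-ab+b^2)}$. Integrating over $[t,t+1]^2$ shows that the left side is at least $e^{-2t^2/3-O(t)}$, so the assertion fails for large $t$. In this example the quantity $s/\sigma^2$ in \eqref{eq:trace} is $4/3$, and $\rho^{4/3}=\Theta(e^{-2t^2/3})$ has the correct exponent.

\end{document}
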